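\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Threshold for Sparse Precision Matrix Estimation\\ under Cellwise Contamination of Elliptical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study high-dimensional elliptical data in which each cell is replaced, independently and with probability at most $\eps$, by the corresponding entry of an outlier matrix. This matrix is independent of the clean data and otherwise arbitrary. Existing error bounds for this model do not vanish when $\eps$ is fixed. We show that the radial law determines a sharp threshold for consistency. For a Gaussian scale mixture with mixing law $Q$, let $D(Q)$ be the total variation diameter of the laws $N(0,\tau^2)$, $\tau\in\operatorname{supp}Q$, and let $\eps^*(Q)=D(Q)/\{1+D(Q)\}$. If $\eps<\eps^*(Q)$, the location, the shape matrix and a sparse precision matrix can be estimated with elementwise error $O(\sqrt{\log p/n}+1/p)$. This is the minimax rate for clean data when $p^2\log p\ge n$. If $\eps>\eps^*(Q)$, even the graph is unidentifiable. The threshold is $0$ for Gaussian data and $1/2$ for every multivariate $t$ distribution. The estimator does not need to know $Q$, and it does not need the contamination rates unless $Q$ is a two-point law. It weights the rows by complex exponentials whose conditional mean given the outliers is nearly zero. Applications to graph recovery and discriminant analysis are given.
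\end{abstract}

\section{Introduction}

The graphical lasso \citep{YL} and CLIME \citep{CLL} turn an elementwise accurate estimate of a covariance matrix into an estimate of its sparse inverse. For heavy-tailed elliptical data, \citet{LF} proposed to use the spatial-sign covariance matrix as the input. They observed that this matrix becomes proportional to the shape matrix as the dimension grows, and they obtained the elementwise rate $\sqrt{\log p/n}+p^{-1/2}$. See \citet{Feng} for a broad account of such methods. In both of their data analyses, \citet{LF} test robustness by overwriting randomly chosen cells, up to ten percent of every column. Their theory does not cover this situation. Almost every row is then corrupted, and if the outliers are very large, they determine the spatial signs. This raises the question of whether the precision matrix of heavy-tailed data can be estimated consistently when a fixed fraction of the cells is corrupted.

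The standard model for this question is the independent contamination model of \citet{AVYZ}. They showed that the breakdown point of the usual affine equivariant estimators tends to zero as the dimension grows. \citet{OC} and \citet{TMW} plugged pairwise robust covariances into sparse precision matrix estimators. For Gaussian clean data and a small contamination rate $\eps$, \citet{LT} proved that estimators of this kind have elementwise error of order $\sqrt{\log p/n}+\eps$. \citet{LP} gave upper and lower bounds for covariance estimation in a related model, and \citet{HRR} review the area. Under Huber's rowwise model, a bias that depends on $\eps$ is unavoidable \citep{CGR}, and one might expect the same under cellwise contamination.

We show that for elliptical data this expectation is wrong, and we determine how much contamination can be removed. Let the clean data be a Gaussian scale mixture with mixing law $Q$, and define
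\begin{equation}\label{threshold}
\eps^*(Q)=\frac{D(Q)}{1+D(Q)},\qquad D(Q)=\sup_{\tau,\tau'\in\operatorname{supp}Q}\TV\{N(0,\tau^2),N(0,\tau'^2)\}.
\end{equation}
For every fixed $\eps<\eps^*(Q)$ we construct an estimator with elementwise error $O(\sqrt{\log p/n}+1/p)$, uniformly over the outliers. For every $\eps>\eps^*(Q)$ we exhibit two different graphs that produce the same distribution of the data. For the three distributions simulated by \citet{LF}, the threshold is $0$ for the normal law, about $0.326$ for the normal mixture with scale ratio $3$, and $1/2$ for the $t_3$ law. It equals $1/2$ whenever the scale is unbounded. High dimension is also essential, since for fixed $p$ no positive contamination rate allows consistency.

The idea is that all clean cells in a row share one random scale, and this scale is independent of the outliers. A bounded statistic averaged along a row is therefore nearly a sum of two independent variables, one due to the scale and one due to the outliers. At a complex zero of the moment generating function of the first variable, exponential weighting cancels the outliers. Such a zero can be recognized by counting, because the density of the zeros of a moment generating function is proportional to the range of the variable. The outlier part has range at most $\eps$, while the scale part can have range close to $(1-\eps)D(Q)$. Comparing the two gives \eqref{threshold}.

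Identification through non-normality or heteroscedasticity has a long history in other models \citep{Rei,Rig}. \citet{GLL} use the analytic structure of Laplace transforms for deconvolution with unknown noise. \citet{Xiao} use zeros of characteristic functions to construct moment conditions in independent component analysis. Our counting argument rests on a theorem of \citet{Tit}. Our lower bound adapts the usual two-point argument for Huber's model, as in \citet{CGR}, by giving the outliers a random scale of their own. To our knowledge, the threshold \eqref{threshold} and consistency below it are new.

Section 2 gives the model, the estimator and the main theorems. Section 3 treats graph recovery and discriminant analysis, and Section 4 concludes. The proofs are in the Appendix.

{\it Notations}: For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of the absolute entries. We write $\|\cdot\|_{L_1}$ for the largest absolute column sum, $\|\cdot\|_\op$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The distance $\TV$ takes values in $[0,1]$. We put $\log^+x=\max(\log x,0)$.

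\section{Method}
\subsection{Setting}

The clean rows are independent copies $Y_1,\dots,Y_n$ of
\[
Y=\mu+\tau G,\qquad G\sim N_p(0,\Lambda),\qquad \tau\sim Q,\qquad \operatorname{tr}\Lambda=p,
\]
where $\tau>0$ is independent of $G$. Gaussian scale mixtures are exactly the elliptical families that can be defined consistently in all dimensions \citep{Kano}. We call $\Lambda$ the shape matrix and $V=\Lambda^{-1}$ the precision matrix. Write $\sigma_j^2=\Lambda_{jj}$ and $\rho_{jk}=\Lambda_{jk}/(\sigma_j\sigma_k)$. We observe
\begin{equation}\label{model}
X_{ij}=(1-\xi_{ij})Y_{ij}+\xi_{ij}Z_{ij},\qquad \xi_{ij}\sim\mathrm{Bernoulli}(\eps_j),\qquad \eps_j\le\eps .
\end{equation}
The indicators $\xi_{ij}$ are independent and unobserved, and the arrays $(Y_{ij})$, $(\xi_{ij})$ and $(Z_{ij})$ are independent. Put $a_j=1-\eps_j$.

The outlier matrix $(Z_{ij})$ is otherwise arbitrary. It may depend on all the parameters, and its entries may be dependent within and across rows. When its rows are i.i.d., \eqref{model} is the contamination model of \citet{AVYZ} and \citet{LT}.

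The estimator uses the upper bound $\eps$ and a constant $M\ge2$ that bounds the parameters as in Assumption \ref{shape} below.

\subsection{Estimators}

Let $\mathcal F$ be the set of even, continuous, compactly supported functions $f:\R\to[0,1]$. Let $f_1,f_2,\dots$ enumerate its piecewise linear members with rational nodes and values. A \emph{probe} is a statistic of one row of the form
\begin{equation}\label{probe}
S(X)=\frac1m\sum_{j=1}^m f\Big(\frac{X_j-\tilde\mu_j}{\tilde\sigma_j}\Big),
\end{equation}
where $m\le p$ and $(\tilde\mu_j,\tilde\sigma_j)$ are pilot values. Its conditional mean given $\tau$ and the outlier row $Z$ is $g(\tau)+h(Z)$, where
\begin{equation}\label{gh}
g(\tau)=\frac1m\sum_{j=1}^m a_j\E\Big\{f\Big(\frac{Y_j-\tilde\mu_j}{\tilde\sigma_j}\Big)\Bigm|\tau\Big\},\qquad
h(Z)=\frac1m\sum_{j=1}^m\eps_jf\Big(\frac{Z_j-\tilde\mu_j}{\tilde\sigma_j}\Big)\in[0,\eps].
\end{equation}
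For large $m$ and $\lambda\in\mathbb C$, we therefore have
\[
\E e^{\lambda S}\approx A(\lambda)B(\lambda),\qquad A(\lambda)=\E e^{\lambda g(\tau)},\qquad B(\lambda)=\E e^{\lambda h(Z)}.
\]
If $A(\lambda)=0$, the weight $e^{\lambda S}$ is nearly orthogonal to every bounded function of $Z$. Only the product $AB$ is observable, so we work with sets of points that are too large to consist of zeros of $B$.

Fix an integer $K$. A finite set $\mathcal L\subset\{1/K\le|\lambda|\le K\}$ is \emph{admissible} if its points are at least $1/K$ apart and
\begin{equation}\label{adm}
\sum_{\lambda\in\mathcal L}\log^+\frac R{|\lambda|}\ge\frac{\eps R}\pi+1\qquad\text{for some }0<R\le K .
\end{equation}

We next define the estimating equations. Let
\[
\theta_j=(u_j,v_j,b_j)\in[-M,M]\times[1/M,M]\times[1-\eps,1]
\]
be a candidate for $(\mu_j,\sigma_j,a_j)$. Let $r_{jk}$, with $|r_{jk}|\le1-M^{-2}$, be a candidate for $\rho_{jk}$. Define the following functions of a row:
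\[
c_j(x)=\frac1{b_j}\cos\frac{\sqrt x\,(X_j-u_j)}{v_j},\qquad
s_j(x)=\frac1{b_j}\sin\frac{\sqrt x\,(X_j-u_j)}{v_j},\qquad
\bar c(x)=\frac1p\sum_{j=1}^pc_j(x).
\]
Given a block of rows, let $\langle F\rangle$ be the average of $e^{\lambda S(X_i)}F(X_i)$ over that block. Put $\Psi(x)=\langle c_1(x)\rangle$ and $\Gamma(x,y)=\langle\bar c(x)\bar c(y)\rangle-\Psi(x+y)$. The \emph{residuals} are
\begin{align*}
R_0&=\max|\langle1\rangle|,\\
R_j&=\max\big\{|\langle s_j(x)\rangle|+|\langle c_j(x)\rangle-\Psi(x)|\big\},&&1\le j\le p,\\
R_{jk}&=\max\big|2\langle s_j(x)s_k(x)\rangle-\Psi(2x(1-r_{jk}))+\Psi(2x(1+r_{jk}))\big|,&&j<k,\\
R_*&=\max\big|\Psi(y)^2\Gamma(x,x)-2\Psi(x)\Psi(y)\Gamma(x,y)+\Psi(x)^2\Gamma(y,y)\big|.
\end{align*}
The maxima are over $\lambda\in\mathcal L$ and $x,y\in[1,2]$. The variables $\lambda,x,y,\theta_j,r_{jk}$ are restricted to fixed $1/n$-nets of their ranges, of size polynomial in $n$. The residual $R_0$ locates the zeros, $R_j$ fits the margins and $R_{jk}$ fits the correlations. The residual $R_*$ fixes a common factor in the $b_j$.

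One \emph{pass} takes a block of rows and a finite family $\mathcal S$ of probes, and proceeds as follows.
\begin{enumerate}
\item List all \emph{seeds} $(S,\mathcal L,\theta_1)$ with $S\in\mathcal S$ and $\mathcal L$ admissible. If $\eps_1$ is known, set $b_1=a_1$.
\item For each seed, choose $\theta_j$ to minimize $R_j$, separately for each $j\ge2$. Then choose $r_{jk}=r_{kj}$ to minimize $R_{jk}$, separately for each pair.
\item Keep the seed whose largest residual is smallest. With $r_{jj}=1$, return
\[
\hat\mu_j=u_j,\qquad\hat\eps_j=1-b_j,\qquad\hat\sigma_j=\frac{v_j}{(p^{-1}\sum_kv_k^2)^{1/2}},\qquad\hat\Lambda_{jk}=\hat\sigma_j\hat\sigma_kr_{jk}.
\]
\end{enumerate}

We make three passes, on disjoint blocks of $\lfloor n/3\rfloor$ rows. In each pass, $f$ ranges over $f_1,\dots,f_K$. In the first pass, $m$ is a constant $m_0$, and each pilot pair ranges over a $1/K$-net of $[-M,M]\times[1/M,M]$. In the second and third passes, $m=p$ and the pilots are the values $(\hat\mu_j,\hat\sigma_j)$ from the preceding pass. The estimator is the output of the third pass. For fixed $K$ and $m_0$, admissible sets have bounded size, so the computation takes $p^2n^{O(1)}$ operations.

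Finally, we apply CLIME with a tuning parameter $t_n$. That is, we solve
\begin{equation}\label{clime}
\min\|U\|_1\quad\text{subject to}\quad\|\hat\Lambda U-I_p\|_\infty\le t_n .
\end{equation}
The estimator $\hat V$ is obtained by keeping, for each pair $(j,k)$, whichever of $U_{jk}$ and $U_{kj}$ is smaller in absolute value.

\subsection{Theoretical Results}

\begin{assumption}\label{shape}
The eigenvalues of $\Lambda$ lie in $[1/M,M]$, and $\|\mu\|_\infty\le M$.
\end{assumption}

\begin{assumption}\label{radial}
The law $Q$ belongs to a weakly compact set $\mathcal Q$ of probability measures on $(0,\infty)$, and $\eps<\eps^*(Q')$ for every $Q'\in\mathcal Q$. In addition, either (a) every law in $\mathcal Q$ has at least three support points, or (b) the rate $\eps_1$ of the first column is known.
\end{assumption}

\begin{assumption}\label{sparse}
$\|V\|_{L_1}\le T$ and $\max_j\sum_k|V_{jk}|^q\le s_0$ for some $0\le q<1$.
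\end{assumption}

The eigenvalue bound and Assumption \ref{sparse} are the conditions of \citet{LF}. Assumption \ref{radial} involves no moments. For any $\eps<1/2$, it holds for the $t$ distributions whose degrees of freedom and scale lie in compact subsets of $(0,\infty)$, including the Cauchy law. It also holds for the nonparametric class in which the density of $\log\tau$ lies between two fixed positive integrable functions. Write
\[
\eta_{n,p}=\sqrt{\frac{\log p}n}+\frac1p .
\]

\begin{theorem}\label{main}
Under Assumptions \ref{shape} and \ref{radial}, there are constants $K$, $m_0$ and $C_0$, depending only on $(M,\mathcal Q,\eps)$, with the following property. If $p\ge C_0$ and $n\ge C_0\log p$, then for every outlier matrix, with probability at least $1-p^{-2}$,
\[
\|\hat\mu-\mu\|_\infty+\|\hat\Lambda-\Lambda\|_\infty+\max_j|\hat\eps_j-\eps_j|\le C_0\eta_{n,p}.
\]
\end{theorem}

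\begin{theorem}\label{precision}
Suppose that the conditions of Theorem \ref{main} and Assumption \ref{sparse} hold, and take $t_n=C_0T\eta_{n,p}$. With probability at least $1-p^{-2}$,
\[
\|\hat V-V\|_\infty\le4C_0T^2\eta_{n,p},\qquad
\|\hat V-V\|_\op\le Cs_0(T^2\eta_{n,p})^{1-q},\qquad
\frac1p\|\hat V-V\|_F^2\le Cs_0(T^2\eta_{n,p})^{2-q},
\]
where $C$ depends only on $C_0$.
\end{theorem}

Both theorems are proved in Appendix A. The contamination level affects only the constants. For $t$ data, for example, the rates that \citet{LF} obtain from clean observations remain attainable when $49\%$ of the cells are replaced, and the term $p^{-1/2}$ improves to $1/p$. The next theorem, proved in Appendix B, gives the converse statements.

\begin{theorem}\label{lower}
Let $Q$ be any probability measure on $(0,\infty)$.
\begin{enumerate}
\item[(i)] Suppose that $\eps>\eps^*(Q)$ or $\eps\ge1/2$. There is $\delta=\delta(Q,\eps)\in(0,1/2]$ such that the following holds for every $p\ge2$. Let $\Lambda'$ have unit diagonal, entries $\delta$ on the pairs $\{1,2\},\{3,4\},\dots$, and zeros elsewhere. Let $\mu'$ be $0$ or $(\delta,\dots,\delta)^\top$. There are two laws for i.i.d.\ outlier rows under which $(0,I_p,Q)$ and $(\mu',\Lambda',Q)$ give the same distribution of the data. All columns in both models have the same contamination rate, $\min(\eps,1/2)$.
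\item[(ii)] For every $p$ and $\eps\in(0,1)$ there is $c(p,\eps)>0$ with the following property. Any two laws on $\R^p$ within total variation distance $c(p,\eps)$ can be contaminated at rate $\eps$ so that they give the same distribution of the data.
\item[(iii)] There is an absolute constant $c>0$ such that, for large $p$ and $n\ge\log p$, every estimator of $V$ has elementwise error at least $c\sqrt{\log p/n}$ with probability at least $1/2$ for some $V$ that has one edge and satisfies Assumption \ref{shape}. This holds even without contamination.
\end{enumerate}
\end{theorem}

Part (i) shows that the threshold is sharp, even if $Q$ and the rates are known. Part (ii) shows that consistency requires $p\to\infty$. Part (iii) shows that, for bounded $T$, the elementwise rate in Theorem \ref{precision} is minimax when $p^2\log p\ge n$.

The independence of the outliers from the clean data cannot be dropped. To see this, apply part (i) to Gaussian data with $\mu'=0$, and multiply each row by $\tau$. Thus outliers that may depend on $\tau$ destroy identifiability for every $Q$ and every $\eps>0$.

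\section{Application}
\subsection{Elliptical Graphical Model}

The off-diagonal support of $V$ is the partial correlation graph. Let $\tilde V$ be obtained from $\hat V$ by setting to zero every entry of absolute value at most $4Tt_n$.

\begin{theorem}\label{graph}
Under the conditions of Theorem \ref{precision}, suppose that every nonzero entry of $V$ exceeds $8C_0T^2\eta_{n,p}$ in absolute value. Then, with probability at least $1-p^{-2}$, we have $\operatorname{sgn}\tilde V_{jk}=\operatorname{sgn}V_{jk}$ for all $j,k$.
\end{theorem}

Below the threshold, edges whose strength tends to zero can therefore be recovered at a fixed contamination rate. Above it, Theorem \ref{lower}(i) shows that no sample size suffices to distinguish the empty graph from a matching with edges of constant strength.

\subsection{Linear Discriminant Analysis}

Consider two classes with locations $\mu^{(0)},\mu^{(1)}$ and a common shape matrix. Fisher's direction is $V\mu_d$, where $\mu_d=(\mu^{(1)}-\mu^{(0)})/2$. Suppose that we have $n$ training rows from each class, contaminated as in \eqref{model}. The outliers and the rates may differ between the classes. Estimate each location as in Theorem \ref{main}, let $\hat\mu_d$ be half the difference of the estimates, and compute $\hat V$ from either class.

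\begin{theorem}\label{lda}
If both classes satisfy the conditions of Theorem \ref{precision}, then with probability at least $1-2p^{-2}$,
\[
\|\hat V\hat\mu_d-V\mu_d\|_\infty\le C_0\big(T+4T^2\|\mu_d\|_1\big)\eta_{n,p}.
\]
\end{theorem}

Theorems \ref{graph} and \ref{lda} are proved at the end of Appendix A.

\section{Conclusion}

For high-dimensional Gaussian scale mixtures, independent cellwise contamination can be removed at rates below $\eps^*(Q)$ and cannot be removed above it. The random scale, which spatial signs discard, carries the information that makes this possible.

Several questions remain open. Our constants come from compactness arguments and are not explicit, and the exponent in the running time can be large. The estimator therefore shows what is attainable, but a practical implementation needs further work. We have not settled the boundary case $0<\eps=\eps^*(Q)<1/2$, or the case of a two-point mixing law when all rates are unknown. We also do not know the optimal order of the term $1/p$.

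\section{Appendix}
\subsection{Appendix A: Proofs of the Upper Bounds}

We condition on the outlier matrix. For a given block of rows, $Z$ denotes an outlier row drawn uniformly from that block, independently of everything else. The expectation of a block average is then an expectation for a single row with independent $(\tau,G,\xi,Z)$.

Constants $c,C$ and the constants in $O(\cdot)$ depend only on $(M,\mathcal Q,\eps,K)$. In particular, they do not depend on $m$. All probes use $f\in\{f_1,\dots,f_K\}$ and $\tilde\sigma_j\in[M^{-2},M^2]$. By Assumption \ref{shape}, the correlation matrix has eigenvalues in $[M^{-2},M^2]$. Hence
\begin{equation}\label{rho}
|\rho_{jk}|\le1-M^{-2}\quad(j\ne k),\qquad\sum_k\rho_{jk}^2\le M^4 .
\end{equation}
Assumption \ref{radial} implies $\eps<1/2$.

\begin{lemma}[Approximation error]\label{approx}
Let $S$ be a probe with $\max_{l\le m}|\tilde\mu_l-\mu_l|\le\delta$. If $F$ is a function of two coordinates $(X_j,X_k)$ with $|F|\le1$, and $|\lambda|\le K$, then
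\[
\big|\E(e^{\lambda S}F)-\E(e^{\lambda g(\tau)+\lambda h(Z)}F)\big|\le C\Big(\frac1m+\frac\delta{\sqrt m}\Big).
\]
\end{lemma}

\begin{proof}
Condition on $(\tau,Z)$ and put $\zeta=S-g(\tau)-h(Z)$. Then $\E\zeta=0$, $|\zeta|\le1$ and $|e^{\lambda\zeta}-1-\lambda\zeta|\le C\zeta^2$. It suffices to bound $\E\zeta^2$ and $\E(\zeta F)$.

Write $\varphi_l=f((Y_l-\tilde\mu_l)/\tilde\sigma_l)$. Let $\varphi_{ld}$ be its coefficients in the orthonormal Hermite polynomials of $G_l/\sigma_l$, so that $\sum_d\varphi_{ld}^2\le1$. Entrywise multiplication by a correlation matrix does not increase the operator norm. Thus $\|(\rho_{ll'}^d)\|_\op\le M^2$ for every $d\ge1$. Conditioning on $G$ gives
\[
\E\zeta^2\le\frac1m+\frac1{m^2}\sum_{d\ge1}\sum_{l,l'\le m}a_la_{l'}\varphi_{ld}\varphi_{l'd}\rho_{ll'}^d\le\frac{1+M^2}m .
\]

In $\E(\zeta F)$, the terms $l\in\{j,k\}$ of \eqref{probe} contribute $O(1/m)$. Any other term contributes $m^{-1}a_l\operatorname{Cov}\{\E(\varphi_l\mid G_j,G_k),F\}$. Let $\varrho_l$ be the multiple correlation of $G_l$ with $(G_j,G_k)$. Then
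\[
\operatorname{Var}\E(\varphi_l\mid G_j,G_k)=\sum_{d\ge1}\varphi_{ld}^2\varrho_l^{2d}.
\]
Since $f$ is Lipschitz, $\varphi_l$ differs by at most $C\delta$ from $f(\tau G_l/\tilde\sigma_l)$, which is even in $G_l$. Hence $|\varphi_{l1}|\le C\delta$, and the covariance is at most $C\delta\varrho_l+\varrho_l^2$ in modulus. Finally, $\varrho_l^2\le M^2(\rho_{lj}^2+\rho_{lk}^2)$, so $\sum_l\varrho_l^2\le2M^6$ by \eqref{rho}. The Cauchy--Schwarz inequality gives $|\E(\zeta F)|\le C(1+\delta\sqrt m)/m$.
\end{proof}

We use the following theorem of \citet{Tit}. If the support of a probability measure on $\R$ has a convex hull of finite length $\ell$, then its moment generating function has $(\ell/\pi+o(1))r$ zeros in $\{|\lambda|\le r\}$ as $r\to\infty$, counted with multiplicity. The original statement is for integrable densities. The statement for measures follows by convolving with the uniform law on $[0,1]$, which adds $1$ to the length and $r/\pi+O(1)$ to the count.

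\begin{lemma}[Zeros]\label{zeros}
\begin{enumerate}
\item[(a)] For every probe and every admissible set $\mathcal L$, we have $\max_{\lambda\in\mathcal L}|B(\lambda)|\ge c$.
\item[(b)] There is $K_0=K_0(M,\mathcal Q,\eps)$ such that the following holds for $K\ge K_0$ and $n\ge C$. Suppose that $|\tilde\mu_j-\mu_j|$ and $|\tilde\sigma_j-\sigma_j|$ are at most $1/K$ for all $j\le m$. Then, for some $f\in\{f_1,\dots,f_K\}$, there is an admissible subset of the net on which $|A|\le C/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The laws on $[0,\eps]$ form a weakly compact set. Admissible sets have bounded size, and those of a given size form a compact family. If the claim failed, there would thus be a law on $[0,\eps]$ whose moment generating function $B$ vanishes on an admissible set. Since $B(0)=1$, Jensen's formula would give, for every $R$,
\[
\sum_{\lambda\in\mathcal L}\log^+\frac R{|\lambda|}\le\frac1{2\pi}\int_0^{2\pi}\log|B(Re^{i\phi})|\,d\phi\le\frac{\eps R}{2\pi}\int_0^{2\pi}\max(\cos\phi,0)\,d\phi=\frac{\eps R}\pi .
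\]
This contradicts \eqref{adm}.

(b) Put $\eps'=\eps/(1-\eps)$ and fix $Q\in\mathcal Q$, so that $D(Q)>\eps'$. For $f\in\mathcal F$, let $g_f(\tau)=\int f\,dN(0,\tau^2)$ and $A_f(\lambda)=\int e^{\lambda g_f}dQ$. The total variation distance between two centered normal laws is attained on a symmetric interval. Approximating its indicator, we find $f\in\mathcal F$ such that the oscillation $\ell$ of $g_f$ on $\operatorname{supp}Q$ exceeds $\eps'$. Let $N(r)$ count the zeros of $A_f$ in $\{|\lambda|\le r\}$. By Titchmarsh's theorem, $\int_0^RN(r)\,dr/r=(\ell/\pi+o(1))R$. Hence, for some $R$,
\begin{equation}\label{many}
\sum_{A_f(\lambda)=0,\ |\lambda|<R}\log\frac R{|\lambda|}>\frac{\eps'R}\pi+2,
\end{equation}
where the zeros are counted with multiplicity.

We next make these zeros simple. Let $\lambda_0$ be a multiple zero in the sum, and note that $\lambda_0\neq0$. For $\tilde f\in\mathcal F$, put $f^t=(1-t)f+t\tilde f$. Since $A_f'(\lambda_0)=0$,
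\[
\partial_tA_{f^t}(\lambda_0)\big|_{t=0}=\lambda_0\int g_{\tilde f}\,e^{\lambda_0g_f}dQ .
\]
The even complex measure $\int N(0,\tau^2)e^{\lambda_0g_f(\tau)}dQ(\tau)$ is nonzero, because its Fourier transform is the Laplace transform of a nonzero measure. So the displayed linear functional of $\tilde f$ does not vanish on all of $\mathcal F$. As $\mathcal F$ is convex, one choice of $\tilde f$ makes it nonzero for each of the finitely many multiple zeros.

By the implicit function theorem, the zero set of $(\lambda,t)\mapsto A_{f^t}(\lambda)$ near $(\lambda_0,0)$ is the graph of an analytic function $t(\lambda)$. This function is nonconstant, since the zeros of $A_f$ are isolated. Multiple zeros correspond to $t'(\lambda)=0$, which in a small disc happens only at $\lambda_0$. For small $t>0$, Hurwitz's theorem therefore shows that $\lambda_0$ splits into as many simple zeros as its multiplicity. Replacing $f$ by $f^t\in\mathcal F$, we obtain \eqref{many} for a finite set of distinct zeros.

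Surround these zeros by disjoint closed discs that avoid $0$. Take the discs so small that the inequality in \eqref{many} holds for any choice of one point from each disc, and that $A_f$ has no zero on their boundaries. By Rouch\'e's theorem, there are $\delta_Q>0$ and a weak neighborhood of $Q$ with the following property. If $Q'$ lies in that neighborhood and $\sup|\tilde g-g_f|\le\delta_Q$, then $\int e^{\lambda\tilde g}dQ'$ has a zero in each disc. Choose an index $k$ with $\sup|f_k-f|\le\delta_Q/2$. Finitely many of the neighborhoods cover $\mathcal Q$, so only finitely many indices, radii and discs are needed.

Now take a neighborhood that contains the true law, and form the probe with the corresponding $f_k$. Let $\bar a=m^{-1}\sum_{j\le m}a_j\in[1-\eps,1]$. The function $f_k$ is Lipschitz with compact support. So, for $K$ large enough, $\sup|g/\bar a-g_{f_k}|\le\delta_Q/2$. Hence $A$ vanishes at points $\lambda/\bar a$, with one $\lambda$ from each disc. With $R'=R/\bar a$, these points satisfy
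\[
\sum\log\frac{R'}{|\lambda/\bar a|}>\frac{\eps'\bar aR'}\pi+2\ge\frac{\eps R'}\pi+2 .
\]
Their moduli are bounded above and below, and their distances are bounded below, by positive constants that do not depend on $K$. For $K\ge K_0$ and large $n$, the nearest points of the net thus form an admissible set. On this set $|A|\le e^K/n$, because $|A'|\le e^K$ on $\{|\lambda|\le K\}$.
\end{proof}

Since $\TV\{N(0,\tau^2),N(0,\tau'^2)\}\le|\log(\tau/\tau')|$, the function $g$ of any probe is $1$-Lipschitz in $\log\tau$. Let $\mathcal P$ be the set of functions
\[
\psi(x)=\int e^{-\gamma x\tau^2/2+\lambda g(\tau)}dQ(\tau),
\]
where $Q\in\mathcal Q$, $|\lambda|\le K$, $\gamma\in[M^{-3},M^3]$, and $g:(0,\infty)\to[0,1]$ is $1$-Lipschitz in $\log\tau$. For such a function, define
\begin{align*}
W_r(x)&=\psi(2x(1-r))-\psi(2x(1+r)),\\
\Delta(x,y)&=\psi(y)^2\psi(2x)-2\psi(x)\psi(y)\psi(x+y)+\psi(x)^2\psi(2y).
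\end{align*}

\begin{lemma}[Stability]\label{stable}
Let $\|\cdot\|$ denote the supremum over $x,y\in[1,2]$. The following bounds hold for every $\psi\in\mathcal P$.
\begin{enumerate}
\item[(a)] $\|\sin(\beta\sqrt x)\psi(x)\|\ge c|\beta|$ for $|\beta|\le2M^2$.
\item[(b)] $\|\alpha\psi(\gamma x)-\psi(x)\|\ge c(|\alpha-1|+|\gamma-1|)$ for $\alpha\in[1/4,4]$ and $\gamma\in[M^{-6},M^6]$.
\item[(c)] $\|W_\rho-W_r\|\ge c|\rho-r|$ for $|\rho|,|r|\le1-M^{-2}$.
\item[(d)] Under Assumption \ref{radial}(a), $\|\Delta\|\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The members of $\mathcal P$ are analytic and bounded by $e^K$ on the right half-plane. By the Arzel\`a--Ascoli theorem for $g$, the compactness of $\mathcal Q$ and Montel's theorem, $\mathcal P$ is compact for locally uniform convergence of functions and their derivatives. Each member is the Laplace transform $\psi(x)=\int e^{-xw}d\nu(w)$ of a nonzero finite complex measure $\nu$ on $(0,\infty)$. In particular, $\psi\not\equiv0$ and $\psi(x)\to0$ as $x\to\infty$.

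We first show that the functions $x\mapsto\psi(tx)$ and $x\mapsto x\psi'(tx)$, $t>0$, are linearly independent. Let
\[
\chi(s)=\frac d{ds}\psi(e^s)=\int k(s+\log w)\,d\nu(w),\qquad k(s)=-\exp(s-e^s).
\]
Then $\chi,\chi'\in L^1(\R)$ and $\chi\not\equiv0$. A linear relation on an interval extends by analyticity to all $x>0$. Differentiating it in $s=\log x$ gives
\[
\sum_l\{d_l\chi(s+s_l)+d_l'\chi'(s+s_l)\}=0,
\]
with distinct $s_l$. Taking Fourier transforms, we get $\hat\chi(\omega)\sum_l(d_l+i\omega d_l')e^{i\omega s_l}=0$. The continuous function $\hat\chi$ is nonzero on some interval. The exponential polynomial vanishes there, so all its coefficients are zero.

If one of (a)--(c) fails, take a sequence along which the ratio of its two sides, without the factor $c$, tends to zero. Pass to a convergent subsequence. In the limit we obtain one of the following identities on $[1,2]$, for some $\psi\in\mathcal P$.

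For (a), either $\sin(\beta\sqrt x)\psi(x)=0$ with $\beta\ne0$, or $\sqrt x\,\psi(x)=0$. Both are impossible.

For (b), either $\alpha\psi(\gamma x)=\psi(x)$ with $(\alpha,\gamma)\ne(1,1)$, or $d\psi(x)+d'x\psi'(x)=0$ with $|d|+|d'|=1$. Both contradict linear independence.

For (c), either $W_\rho=W_r$ with $\rho\ne r$, or $x\psi'(2x(1-\rho))+x\psi'(2x(1+\rho))=0$. The second identity contradicts linear independence. So does the first: writing $W_\rho-W_r=\sum_ld_l\psi(t_lx)$, we have $\sum_ld_lt_l=4(r-\rho)\ne0$, so the relation is nontrivial.

For (d), compactness reduces the claim to $\Delta\not\equiv0$. Suppose that $\Delta\equiv0$, and let $J\subset[1,2]$ be an interval on which $\psi$ has no zero. For $x,y\in J$,
\[
\psi(x+y)=\psi(y)\frac{\psi(2x)}{2\psi(x)}+\psi(x)\frac{\psi(2y)}{2\psi(y)} .
\]
Take $x_0,x_0+t,x_0+2t\in J$ with $t>0$. The functions $y\mapsto\psi(x_0+lt+y)$, $l=0,1,2$, lie in a space of dimension at most two. So some nontrivial combination of them, with coefficients $d_l$, vanishes on $J$. By uniqueness of Laplace transforms, $d_0+d_1e^{-tw}+d_2e^{-2tw}=0$ on the support of $\nu$. This support therefore has at most two points. Since $e^{\lambda g}$ never vanishes, the same holds for $Q$, which is a contradiction.
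\end{proof}

\begin{lemma}[One pass]\label{pass}
Let $K\ge K_0$ and $n\ge C$. Let $\mathcal S$ be a fixed family of probes on $m$ columns, all with $\max_j|\tilde\mu_j-\mu_j|\le\delta$. Suppose that $\mathcal S$ contains all $K$ probes built from some pilots that satisfy the condition of Lemma \ref{zeros}(b). Put
\[
\eta=\sqrt{\frac{\log(np|\mathcal S|)}n}+\frac1m+\frac\delta{\sqrt m}.
\]
With probability at least $1-(np)^{-3}$, all of $\hat\mu_j,\hat\sigma_j,\hat\eps_j,\hat\Lambda_{jk}$ have error at most $C_1\eta$, where $C_1$ depends only on $(M,\mathcal Q,\eps,K)$.
\end{lemma}

\begin{proof}
Consider the functions $F=1,c_j,s_j,s_js_k,c_jc_k$, at all candidates and arguments that occur in the pass. Together with $S$ and $\lambda$, they give at most $|\mathcal S|p^2(Cn)^C$ averages of independent bounded variables. By Hoeffding's inequality and Lemma \ref{approx}, with the stated probability all of them satisfy
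\begin{equation}\label{event}
\langle F\rangle=\E(e^{\lambda g(\tau)+\lambda h(Z)}F)+O(\eta).
\end{equation}
By averaging, \eqref{event} also holds for $F=\bar c(x)\bar c(y)$. We work on this event. Note that $1/n$ and $1/p$ are $O(\eta)$.

\medskip\noindent\textbf{Step I: Expansion of the residuals.}
Fix a probe, a point $\lambda$ and candidates. Put
\[
\psi(x)=\int e^{-x\tau^2/2+\lambda g(\tau)}dQ(\tau),\qquad
\alpha_j=\frac{a_j}{b_j},\qquad\beta_j=\frac{\mu_j-u_j}{v_j},\qquad\gamma_j=\frac{\sigma_j^2}{v_j^2}.
\]
Then $\alpha_j\in[1/2,2]$, $|\beta_j|\le2M^2$ and $\gamma_j\in[M^{-3},M^3]$. Write $\alpha=\alpha_1$, $\gamma=\gamma_1$, $A=A(\lambda)$ and $B=B(\lambda)$. By \eqref{rho}, all arguments of $\psi$ below lie in a fixed compact subset of $(0,\infty)$. There $\psi,\psi',\psi''$ are uniformly bounded.

Split the expectation in \eqref{event} according to whether cell $j$ is clean. The independence of $(\tau,G)$, $\xi$ and $Z$ gives
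\begin{equation}\label{margins}
\begin{aligned}
\langle1\rangle&=AB+O(\eta),\\
\langle c_j(x)\rangle&=\alpha_jB\cos(\beta_j\sqrt x)\psi(\gamma_jx)+O(|A|+\eta),\\
\langle s_j(x)\rangle&=\alpha_jB\sin(\beta_j\sqrt x)\psi(\gamma_jx)+O(|A|+\eta).
\end{aligned}
\end{equation}
Suppose for the rest of this step that
\begin{equation}\label{close}
|A|+\max_j\big(|\beta_j|+|\alpha_j-\alpha|+|\gamma_j-\gamma|\big)=O(\eta).
\end{equation}
Then $\Psi(x)=\alpha B\psi(\gamma x)+O(\eta)$.

For a pair $j\ne k$, split the expectation according to $(\xi_j,\xi_k)$. The part in which both cells are replaced contains the factor $A$, so it is $O(\eta)$. The part in which both cells are clean is computed from
\begin{multline*}
\E\Big[e^{\lambda g(\tau)}\cos\Big\{\frac{\sqrt x(Y_j-u_j)}{v_j}\pm\frac{\sqrt y(Y_k-u_k)}{v_k}\Big\}\Big]\\
=\cos(\beta_j\sqrt x\pm\beta_k\sqrt y)\,\psi\big(\gamma_jx+\gamma_ky\pm2\rho_{jk}\sqrt{\gamma_j\gamma_kxy}\big).
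\end{multline*}
For $s_js_k$, a part with exactly one clean cell contains the factor $\sin(\beta_j\sqrt x)$ or $\sin(\beta_k\sqrt x)$, so it is $O(\eta)$. Therefore $2\langle s_j(x)s_k(x)\rangle=\alpha^2BW_{\rho_{jk}}(\gamma x)+O(\eta)$. The expression inside the modulus in $R_{jk}$ is thus
\begin{equation}\label{pair}
\alpha B\{\alpha W_{\rho_{jk}}(\gamma x)-W_{r_{jk}}(\gamma x)\}+O(\eta).
\end{equation}

For $c_j(x)c_k(y)$, the terms linear in $\rho_{jk}$ cancel. The part with both cells clean is therefore $\alpha^2B\psi(\gamma x+\gamma y)+O(\eta+\rho_{jk}^2)$. The part with only cell $j$ clean is $\psi(\gamma x)\kappa_k(y)+O(\eta)$, where
\[
\kappa_k(y)=\frac{\alpha\eps_k}{b_k}\,\E\Big\{e^{\lambda h(Z)}\cos\frac{\sqrt y(Z_k-u_k)}{v_k}\Big\}=O(1).
\]
Average over $j$ and $k$. The terms with $j=k$ and the errors $\rho_{jk}^2$ contribute $O(1/p)$, by \eqref{rho}. With $\kappa=p^{-1}\sum_k\kappa_k$, we obtain
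\[
\Gamma(x,y)=\alpha(\alpha-1)B\psi(\gamma x+\gamma y)+\psi(\gamma x)\kappa(y)+\kappa(x)\psi(\gamma y)+O(\eta).
\]
The terms containing $\kappa$ cancel in $R_*$. The expression inside the modulus in $R_*$ is thus
\begin{equation}\label{star}
\alpha^3(\alpha-1)B^3\Delta(\gamma x,\gamma y)+O(\eta).
\end{equation}
The main terms in \eqref{margins}, \eqref{pair} and \eqref{star} are uniformly Lipschitz in $x$ and $y$. Their maxima over the net and over $[1,2]$ therefore differ by $O(1/n)$.

\medskip\noindent\textbf{Step II: Small residuals imply small errors.}
Consider any seed and candidates for which $R_0$ and all $R_j$ are $O(\eta)$. By Lemma \ref{zeros}(a), some $\lambda\in\mathcal L$ has $|B|\ge c$. Fix this $\lambda$. The first line of \eqref{margins} gives $|A|=O(\eta)$. The third line and Lemma \ref{stable}(a), applied to $\psi(\gamma_j\,\cdot)\in\mathcal P$, give $|\beta_j|=O(\eta)$. The second line now gives
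\[
\|\alpha_j\psi(\gamma_jx)-\alpha\psi(\gamma x)\|=O(\eta).
\]
Apply Lemma \ref{stable}(b) to $\psi(\gamma\,\cdot)$, with the ratios $\alpha_j/\alpha$ and $\gamma_j/\gamma$. This proves \eqref{close}.

Suppose further that $R_*$ and all $R_{jk}$ are $O(\eta)$. Under Assumption \ref{radial}(a), formula \eqref{star} and Lemma \ref{stable}(d) give $\alpha=1+O(\eta)$. Under Assumption \ref{radial}(b), $\alpha=1$ by construction. Then \eqref{pair} and Lemma \ref{stable}(c) give $r_{jk}=\rho_{jk}+O(\eta)$. We have also shown that
\[
u_j=\mu_j+O(\eta),\qquad b_j=a_j+O(\eta),\qquad v_j^2=\sigma_j^2/\gamma+O(\eta).
\]
Since $\sum_j\sigma_j^2=p$, the normalization in $\hat\sigma_j$ removes $\gamma$. Hence all outputs have error $O(\eta)$.

\medskip\noindent\textbf{Step III: Some seed has small residuals.}
Take the probe and the admissible set from Lemma \ref{zeros}(b). Let $\theta_1$ be the net point nearest to $(\mu_1,\sigma_1,a_1)$, with $b_1=a_1$ if this value is known. We have $|A|=O(\eta)$ on all of $\mathcal L$. By \eqref{margins}, $R_0$ and $R_1$ are $O(\eta)$. The same holds for $R_j$ at the net point nearest to $(\mu_j,\sigma_j,a_j)$, and hence at the minimizer $\theta_j$.

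The first paragraph of Step II applies to these minimizers. Since $\alpha$ and $\gamma$ are $1+O(1/n)$, it shows that every $\theta_j$ is within $O(\eta)$ of the truth. Thus \eqref{close} holds at every $\lambda\in\mathcal L$. By \eqref{star}, $R_*=O(\eta)$. By \eqref{pair}, $R_{jk}=O(\eta)$ at the net point nearest to $\rho_{jk}$, and hence at the minimizer.

The largest residual of the selected seed is therefore $O(\eta)$, and Step II completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}
\begin{proof}
Fix an integer $K\ge K_0$. Then choose $m_0$ so that $C_1(1/m_0+2M/\sqrt{m_0})\le1/(2K)$.

In the first pass, $|\mathcal S|$ is a constant, $\delta\le2M$, and some pilots are within $1/K$ of the truth. If $C_0$ is large, Lemma \ref{pass} shows that all errors are at most $1/K$.

For the second pass, condition on the first block. Lemma \ref{pass} applies with $m=p$, $|\mathcal S|=K$ and $\delta\le1$. The errors are $O(\sqrt{\log(np)/n}+p^{-1/2})$, which is again at most $1/K$ if $C_0$ is large.

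For the third pass, condition on the first two blocks and use this error bound as $\delta$. The errors are then $O(\sqrt{\log(np)/n}+1/p)$. If $p\ge n^{1/4}$, then $\log(np)\le5\log p$. Otherwise $\sqrt{\log(np)/n}\le C/p$. In both cases the errors are $O(\eta_{n,p})$. The total failure probability is at most $3(np)^{-3}\le p^{-2}$.
\end{proof}

\subsubsection{Proofs of Theorems \ref{precision}, \ref{graph} and \ref{lda}}
\begin{proof}
We use the deterministic bound of \citet[Theorem 6 and its proof]{CLL}. If Assumption \ref{sparse} holds and $t_n\ge T\|\hat\Lambda-\Lambda\|_\infty$, then $\|\hat V\|_{L_1}\le T$ and
\[
\|\hat V-V\|_\infty\le4Tt_n,\qquad\|\hat V-V\|_\op\le Cs_0(Tt_n)^{1-q},\qquad p^{-1}\|\hat V-V\|_F^2\le Cs_0(Tt_n)^{2-q},
\]
with an absolute constant $C$. Together with Theorem \ref{main}, this gives Theorem \ref{precision}.

On the same event, $|\hat V_{jk}|\le4Tt_n$ whenever $V_{jk}=0$. If $|V_{jk}|>8Tt_n$, then $\hat V_{jk}$ has the correct sign and $|\hat V_{jk}|>4Tt_n$. This proves Theorem \ref{graph}.

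Theorem \ref{lda} follows from Theorem \ref{main}, applied to each class, and the inequality
\[
\|\hat V\hat\mu_d-V\mu_d\|_\infty\le\|\hat V\|_{L_1}\|\hat\mu_d-\mu_d\|_\infty+\|\hat V-V\|_\infty\|\mu_d\|_1 .\qedhere
\]
\end{proof}

\subsection{Appendix B: Proofs of the Lower Bounds}
\subsubsection{Proof of Theorem \ref{lower}(i)}
\begin{proof}
If $\eps\ge1/2$, use the rate $1/2$ and let the outlier law in each model be the clean law of the other. The two models then give the same distribution.

Now suppose that $\eps^*(Q)<\eps<1/2$, so that $D=D(Q)<\eps'=\eps/(1-\eps)<1$. We may assume that $p$ is even, since otherwise we can delete a coordinate from the construction for $p+1$. As $D<1$, the support of $Q$ has a minimum $\tau_->0$ and a maximum $\tau_+<\infty$.

Let $\phi_t$ be the density of $N(0,t^2)$, and let $\phi_*=\min(\phi_{\tau_-},\phi_{\tau_+})$. Then $\int\phi_*=1-D$. For each $x$, the function $t\mapsto\phi_t(x)$ is unimodal. Hence $\phi_t\ge\phi_*$ for all $t\in[\tau_-,\tau_+]$. Put
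\[
d=\eps'-D>0,\qquad\nu=\phi_{2\tau_+},\qquad\omega=d\nu-\phi_* .
\]
Then $\phi_t+\omega\ge d\nu$ and $\int(\phi_t+\omega)=\eps'$.

Under $(\mu',\Lambda')$ and given the scale $t$, let $\tilde\phi_t$ be the density of one coordinate. Write the density of a matched pair as $\tilde\phi_t^{\otimes2}+k_t$. Both marginals of $k_t$ vanish. Differentiating the Gaussian densities in $\delta$ shows that, for $\delta\le1/2$ and $t\in[\tau_-,\tau_+]$,
\[
|\tilde\phi_t-\phi_t|\le C_Q\delta\,\nu,\qquad|k_t|\le C_Q\delta\,\nu^{\otimes2}.
\]
Choose $\delta$ so that $C_Q\delta\le d^2/4$. Then $\tilde\phi_t+\omega\ge d\nu/2$, and
\[
h_t=\frac{(\tilde\phi_t+\omega)^{\otimes2}+k_t}{\eps'^2},\qquad
\tilde h_t=\frac{(\phi_t+\omega)^{\otimes2}}{\eps'^2}
\]
are probability densities on $\R^2$.

Let $\tau$ and $\tau'$ be independent with law $Q$. In the first model, the clean row has parameters $(0,I_p)$ and scale $\tau$. Given $\tau'$, its outlier pairs are independent with density $h_{\tau'}$. In the second model, the clean row has parameters $(\mu',\Lambda')$ and scale $\tau'$. Given $\tau$, its outlier pairs are independent with density $\tilde h_\tau$. In each model the outliers are independent of the clean row.

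Given $(\tau,\tau')$, the observed pairs are independent in both models. Summing over the four contamination patterns of a pair shows that, in both models, each pair has density
\[
(1-\eps)^2\big\{(\phi_\tau+\tilde\phi_{\tau'}+\omega)^{\otimes2}+k_{\tau'}\big\}.
\]
The two distributions of the data are therefore equal.
\end{proof}

\subsubsection{Proof of Theorem \ref{lower}(ii)}
\begin{proof}
For a clean law $P$, let $T_P$ be the Markov kernel that takes the outlier row to the observed row. We regard it as an operator on finite signed measures with the total variation norm. Let $\mathcal M_k$ be the space of signed measures whose marginals on fewer than $k$ coordinates all vanish. Here the marginal on the empty set is the total mass. Thus $\mathcal M_0$ is the whole space and $\mathcal M_{p+1}=\{0\}$. For any set $J$ of coordinates,
\[
(T_PH)_J=\sum_{I\subseteq J}\eps^{|I|}(1-\eps)^{|J\setminus I|}H_I\otimes P_{J\setminus I}.
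\]
Hence $T_P-\eps^k$ maps $\mathcal M_k$ into $\mathcal M_{k+1}$, and so $\prod_{k=0}^p(T_P-\eps^k)=0$. It follows that $T_P$ is invertible. Its inverse is a polynomial in $T_P$ whose coefficients depend only on $(p,\eps)$.

If $\TV(P,P')$ is small enough, the signed kernel $L=T_{P'}^{-1}(T_P-T_{P'})$ therefore has norm at most $1/2$. Let $|L|$ be its variation kernel. Take any probability measure $H_0$, and let $H$ be the probability measure proportional to $\sum_{k\ge0}|L|^kH_0$. Then $|L|H\le H$, so $H'=H+LH$ is nonnegative. Moreover $T_{P'}H'=T_PH$. Since $T_{P'}$ preserves mass, $H'$ is a probability measure. The laws $H$ and $H'$ are the required outlier laws.
\end{proof}

\subsubsection{Proof of Theorem \ref{lower}(iii)}
\begin{proof}
Take $\mu=0$ and the $\binom p2$ matrices $\Lambda=I_p+t(e_je_k^\top+e_ke_j^\top)$, $j<k$, where $e_j$ is the $j$th coordinate vector and $0<t\le1/2$. Their inverses are at elementwise distance at least $t$ from each other. The Kullback--Leibler divergence between any two of the corresponding Gaussian samples is at most $Cnt^2$, with $C$ absolute. Multiplying the rows by independent scales cannot increase this divergence. Fano's inequality gives the claim when $t$ is a sufficiently small multiple of $\sqrt{\log p/n}$.
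\end{proof}

\end{document}
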